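# Computational Limits of Softmax Training: SGD in Subpolynomial Time per Step via Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of stochastic gradient descent (SGD) on a softmax layer with $n$ classes. Every step changes all $n$ weight vectors, so $T$ steps take $\Omega(nT)$ time when executed directly. Vincent et al. (2015) removed this cost for the spherical losses, a family that excludes softmax. We resolve the softmax case at inverse-polynomial precision and logarithmic feature dimension. The main observation is that a long run of softmax gradients has a common low-rank factor. The accumulated update is therefore a low-rank adapter whose tall factor stays frozen. This leads to (i) fast algorithms and (ii) phase transitions under the Strong Exponential Time Hypothesis (SETH). For (i), when the weights have norm $o(\log n)$, we follow the entire SGD trajectory deterministically in $(n+T)\,n^{o(1)}$ time. In fixed dimension, we obtain truly sublinear time per step for weights of any polynomial size. For (ii), the norm threshold is sharp, and Adam needs essentially linear time per step even for weights of constant norm.

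## 1 Introduction

We ask how quickly one can train a softmax layer with very many classes. Such layers end most language models, and the same computation occurs in attention over trainable keys and values. Softmax gives every class positive probability, so one example changes every row of the weight matrix.

**Definition 1.1 (Softmax SGD).** Class $i\in[n]$ has a weight $w_i\in\mathbb R^d$ and a bias $b_i$. Write $z_i=(w_i,b_i)$, and let $Z$ have rows $z_i$. For an example $(x,y)\in\mathbb R^d\times[n]$, put $h=(x,1)$ and
$$\alpha=\sum_{j=1}^n e^{\langle h,z_j\rangle},\qquad f_i=\frac{e^{\langle h,z_i\rangle}}{\alpha},\qquad \mathcal L=\log\alpha-\langle h,z_y\rangle. \tag{1.1}$$
A step with learning rate $\eta\in[0,1]$ and decay factor $\lambda\in[0,1]$ is
$$z_i\leftarrow\lambda z_i-\eta\,(f_i-\mathbb 1[i=y])\,h\qquad\text{for all }i\in[n]. \tag{1.2}$$

We fix $(p,q)=(2,2)$ or $(\infty,1)$, normalize $\|x\|_q\le1$, and measure weights by $\|w_i\|_p$. Executing (1.2) directly costs $\Theta(nd)$. For certain other losses, this cost is avoidable.

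**Lemma 1.1 (Informal, Vincent et al., 2015).** If the loss depends only on the target logit, the sum of the logits and the sum of their squares, then SGD can be run exactly in $O(d^2)$ time per step.

Vincent et al. point out that softmax lies outside this *spherical* family. Spherical substitutes gave worse language models in the experiments of de Brébisson and Vincent (2016). Sampled and hierarchical softmax are fast, but they change the update or the model. To our knowledge, no algorithm was known to follow (1.2) to high precision in sublinear time per step.

Our starting point is the analysis of Low-Rank Adaptation (LoRA) by Hu et al. (2025). They compute a softmax attention gradient in almost linear time by chaining low-rank approximations. Their factors are built from the current weights, and a single step makes them stale. Rebuilding them costs as much as (1.2) itself. This raises two questions.

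**Question 1.** Can softmax SGD be followed to precision $1/\mathrm{poly}(n)$ in sublinear, or even $n^{o(1)}$, time per step?

**Question 2.** Which weight norms and which optimizers allow such a speedup?

**Problem 1 (Approximate Softmax Training, $\mathsf{AST}(n,d,T,\epsilon)$).** We are given $Z_0$. Then $T$ tuples $(x_t,y_t,\eta_t,\lambda_t)$ arrive one at a time, and each may depend on earlier answers. Let $Z_t$ be the exact trajectory of (1.2) on these tuples. At step $t$, report the loss $\mathcal L$ and the feature gradient $\nabla_x\mathcal L=\sum_if_iw_i-w_y$ at $Z_{t-1}$. At the end, report $Z_T$. Every reported entry must have error at most $\epsilon$.

**Remark 1.1.** Error is measured against the exact trajectory, so it includes everything accumulated over earlier steps. Throughout, $T$ and $1/\epsilon$ are at most $\mathrm{poly}(n)$, and inputs are $O(\log n)$-bit rationals.

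**Contributions.**

- **Fast Algorithms for Softmax SGD.** We answer Question 1 positively by storing the accumulated update as a low-rank adapter.

  **Theorem 1.1 (Informal Version of Theorems 3.2 and 4.1).** If $d=O(\log n)$, the weights keep norm $o(\log n)$ and the biases keep size $n^{o(1)}$, then $\mathsf{AST}$ takes $(n+T)n^{o(1)}$ time. For fixed $d$ and no decay, it takes $\widetilde O(n+Tn^{1-1/(d+2)})$ time without these bounds.

- **Norm- and Optimizer-Based Phase Transitions.** We answer Question 2 for SGD and separate it from Adam.

  **Theorem 1.2 (Informal Version of Theorem 5.1).** Under SETH, for $d=O(\log n)$, SGD admits no truly sublinear time per step once norms reach $c\log n$, for any constant $c>0$. For Adam, this holds already at norm $c$.

For $T=n$ steps, Theorem 1.1 replaces quadratic time by almost linear time. The underlying data structure also handles momentum and trainable attention memories (Section 6).

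**Organization.** Section 2 introduces our tools and a general data structure problem. Section 3 treats bounded weights, and Section 4 treats large weights in fixed dimension. Section 5 gives the lower bounds, and Section 6 concludes. Appendix A discusses related works, and Appendices B–E contain the proofs.

**Notations.** Logarithms are natural, and $\widetilde O$ hides $\mathrm{polylog}(n)$ factors. Rows lie in $\mathbb R^D$, which carries a norm satisfying $\|z\|_\infty\le\|z\|\le O(\|z\|_1)$ and computable in $\mathrm{poly}(D)$ time. Its dual is $\|\cdot\|_*$, and matrices carry the induced norm. For Problem 1, $D=d+1$ and $\|(w,b)\|=\|w\|_p+|b|$, so $\|h\|_*\le1$ and $\|h\|\le2$. Time counts arithmetic operations, including $\exp$ and $\log$. Appendix E shows that the $n^{o(1)}$ bounds also hold for bit operations.

## 2 Preliminaries and Problem Setup

**Polynomials as Low-Rank Factors.** Fix a degree $g\ge1$. Let $\phi(u)\in\mathbb R^k$ list the monomials of degree at most $g$ in $u\in\mathbb R^D$, so $k=\binom{D+g}{g}$. Given points $u_i$, let $\Phi$ have rows $\phi(u_i)$. A polynomial $P$ of degree at most $g$ takes the values $\Phi\,\mathrm{coef}(P)$ on these points. Their sum is $\langle\mathrm{coef}(P),\sum_i\phi(u_i)\rangle$.

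An entrywise product of low-rank matrices multiplies their ranks. This is affordable for the short chain in Hu et al. (2025), but our chain has polynomial length. We therefore truncate after every product, which keeps the factor $\Phi$ fixed. The following seminorm controls the error.

**Definition 2.1 (Majorant Seminorm).** Fix a bounded set $U\subset\mathbb R^D$ and $\kappa\ge2$. Let $Q=\sum_jQ_j$ be a scalar or $\mathbb R^D$-valued power series, with $Q_j$ homogeneous of degree $j$. Put
$$N(Q)=\sum_{j\ge0}\kappa^j\sup_{u\in U}\|Q_j(u)\|,\qquad [Q]_g=\sum_{j\le g}Q_j .$$

**Lemma 2.1 (Truncated Arithmetic).** Let $P$ be scalar, and let $N(P)$ and $N(Q)$ be finite.

1. $N(PQ)\le N(P)N(Q)$, $\;N(e^P)\le e^{N(P)}$, and $N([Q]_g)\le N(Q)$.
2. For $u\in U$, we have $\|Q(u)\|\le N(Q)$ and $\|Q(u)-[Q]_g(u)\|\le\kappa^{-g}N(Q)$.
3. $[PQ]_g$ and $[e^PQ]_g$ can be computed from $[P]_g$ and $[Q]_g$ in $\mathrm{poly}(k)$ time.

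*Proof.* This is proved in Appendix B.1. ∎

**Problem Setup: Dense Reads and Dense Writes.** We solve a more general problem than Problem 1.

**Problem 2 (Softmax Table).** Maintain rows $z_1,\dots,z_n\in\mathbb R^D$ under the following operations. Here $\|h\|_*\le1$, and $\alpha,f_i$ are as in (1.1).

- $\mathsf{Read}(h)$ returns $\log\alpha$, $\sum_if_iz_i$ and $\sum_if_iz_iz_i^\top$.
- $\mathsf{Write}(h,S,G)$ sets $z_i\leftarrow Sz_i+f_i\,G(z_i)$ for all $i$. The matrix $S$ has $\|S\|\le1$, and $G(z)=Hz+a$ has $\|H\|,\|a\|\le\gamma$.
- $\mathsf{Get}(i)$ returns row $i$, and $\mathsf{Set}(i,z)$ overwrites it.

A data structure is *$\epsilon$-accurate* if its state always represents a table with two properties. First, $\mathsf{Read}$ and $\mathsf{Get}$ leave this table unchanged and answer for it within $\epsilon$ entrywise. Second, $\mathsf{Write}$ and $\mathsf{Set}$ leave each row within distance $\epsilon$ of the exact result of that operation.

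Step (1.2) is a $\mathsf{Write}$ with $S=\lambda I$ and $G\equiv-\eta h$, followed by adding $\eta h$ to row $y$.

## 3 Bounded Case: Subpolynomial Time per Step

A write applies the same analytic map to every row. As long as the rows have not moved far, the composition of many such maps is close to a polynomial of low degree. We store this polynomial.

**Definition 3.1 (Adapter Block).** A block stores a set $I$ of row indices, frozen offsets $u_i\in U$, and the moments $\mu=\sum_{i\in I}\phi(u_i)$. It also stores a counter $\chi\in[0,1]$ and a polynomial map $F:\mathbb R^D\to\mathbb R^D$ of degree at most $g$. It represents the rows $z_i=F(u_i)$. We maintain the invariant
$$F(u)=\Lambda(c+u)+A(u),\qquad\|\Lambda\|\le1,\qquad N(A)\le\chi. \tag{3.1}$$
To *freeze* a set of rows, choose one of them as the center $c$, and set $u_i=z_i-c$, $F(u)=c+u$ and $\chi=0$. Rows enter a block only when it is frozen. To remove row $i$, subtract $\phi(u_i)$ from $\mu$.

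If $Z^\star$ holds the rows at freezing time, the block represents $Z^\star\Lambda^\top+\Phi\,\mathrm{coef}(A)$. This is a LoRA parametrization with frozen tall factor $\Phi$.

Fix $\rho\ge1$. Call $h$ *narrow* for a block if $\|h\|_*\le1$ and $|\langle h,\Lambda u\rangle|\le\rho$ on $U$. Put
$$R=\kappa\rho+1,\qquad\theta=e^{2R}\kappa^{-g},\qquad E(u)=e^{\langle h,F(u)\rangle}.$$

**Overview of the Proof Strategy.**

- **Step 1.** Read and write a block in time independent of its size (Lemmas 3.1 and 3.2).
- **Step 2.** Pay for refreezing with softmax probability, whose total is one per write (Lemma 3.3 and Theorem 3.1).
- **Step 3.** Pass from the error of one step to the error of the trajectory (Lemma 3.4 and Theorem 3.2).

**Step 1.** A read needs only $F$ and the moments.

**Lemma 3.1 (Approximate Read).** Let $h$ be narrow. For every $i\in I$,
$$N(E)\le e^RE(0)\le e^{2R}e^{\langle h,z_i\rangle}. \tag{3.2}$$
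Moreover, for every scalar polynomial $Q$,
$$\Big|\big\langle\mathrm{coef}([EQ]_g),\mu\big\rangle-\sum_{i\in I}e^{\langle h,z_i\rangle}Q(u_i)\Big|\le\theta N(Q)\sum_{i\in I}e^{\langle h,z_i\rangle}.$$

**Lemma 3.2 (Approximate Write).** Let $h$ be narrow, let $N(G\circ F)\le\Gamma$, and let $|\tilde\alpha-\alpha|\le\zeta\alpha$ with $\zeta\le1/2$. Put $\sigma=\Gamma e^RE(0)/\tilde\alpha$. If $\chi+\sigma\le1$, update
$$F\leftarrow SF+\frac1{\tilde\alpha}\big[E\cdot(G\circ F)\big]_g,\qquad\chi\leftarrow\chi+\sigma. \tag{3.3}$$
Otherwise the block *expires*, and we compute each of its rows explicitly as $Sz_i+e^{\langle h,z_i\rangle}G(z_i)/\tilde\alpha$. Then:

1. Update (3.3) preserves (3.1) and takes $\mathrm{poly}(k)$ time.
2. In both cases, each new row is within $\kappa^{-g}+2\zeta\Gamma$ of $Sz_i+f_iG(z_i)$.
3. For every $i\in I$, we have $\sigma\le2\Gamma e^{2R}f_i$.

*Proof.* Both lemmas are proved in Appendix B.2. ∎

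**Step 2.** By part 3, a block expires only after each of its rows has received substantial probability.

**Lemma 3.3 (Few Rows Expire).** Over $T$ writes with common $\Gamma$ and $R$, the sizes of the expiring blocks sum to at most $2\Gamma e^{2R}T$.

*Proof.* This is proved in Appendix B.3. ∎

**Theorem 3.1 (Fast Softmax Table).** Let $B,\gamma\ge1\ge\epsilon$. Suppose the represented rows always lie in a set $\Omega$ inside the ball of radius $B$. Suppose every subset of $\Omega$ with pairwise distances above $\rho$ has at most $M$ points. Put
$$\Gamma=\gamma(B+R+1),\qquad g=\Big\lceil\frac{2R+\log(8\Gamma^2/\epsilon)}{\log\kappa}\Big\rceil .$$
There is a deterministic $\epsilon$-accurate softmax table whose initialization and $T$ operations take total time
$$(n+T)\cdot\mathrm{poly}(k,M,B,\gamma,e^{R},\log n). \tag{3.4}$$
If $D=O(\log n)$, $\rho=o(\log n)$ and $M,B,\gamma=n^{o(1)}$, then a suitable $\kappa$ makes this $(n+T)n^{o(1)}$.

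*Proof Sketch.* We keep $O(\log n)$ groups of at most $M$ blocks each. Overwritten and expired rows are reinserted by the logarithmic method, and Lemma 3.3 bounds their number. Appendix B.4 gives the full proof. ∎

**Step 3.** The softmax loss is convex and smooth, so errors from different steps at most add up.

**Lemma 3.4 (Stability).** Let $\widetilde Z_0=Z_0$. Suppose each row of $\widetilde Z_t$ is within $\epsilon'$ of the result of applying step $t$ to $\widetilde Z_{t-1}$. Put $\Delta=TD\sqrt n\,\epsilon'$. Then corresponding rows of $\widetilde Z_t$ and $Z_t$ are within $\Delta$ for all $t\le T$. If $\Delta\le1$, their losses and feature gradients differ by $O(\Delta(1+\max_i\|w_i\|_p))$.

**Theorem 3.2 (Main Result: Almost Linear Time Softmax Training).** Let $d=O(\log n)$. Suppose the exact trajectory satisfies given bounds $|b_i|\le n^{o(1)}$ and $\|w_i\|_p\le B$, where
$$d\,\log\Big(1+\frac B{\log n}\Big)=o(\log n). \tag{3.5}$$
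Then a deterministic algorithm solves $\mathsf{AST}(n,d,T,\epsilon)$ in $(n+T)n^{o(1)}$ time.

*Proof Sketch.* Condition (3.5) lets us cover the rows by $n^{o(1)}$ sets of diameter $o(\log n)$. We then apply Theorem 3.1 and Lemma 3.4. Appendix B.5 proves the lemma and the theorem. ∎

**Remark 3.1 (Covered Regimes).** Condition (3.5) holds in each of these cases:

- $d=O(\log n)$ and $B=o(\log n)$;
- $d=o(\log n/\log\log n)$ and $B=\mathrm{polylog}(n)$;
- $d=O(1)$ and $B=n^{o(1)}$.

The softmax need not be close to uniform. The biases may encode any polynomially skewed class prior, and the last two cases allow sharply peaked predictions. If $B\ge1$ and $\lambda_t\le1-\eta_t/B$, then a bound $B$ on the initial weights and biases persists automatically.

## 4 General Case: Large Weights in Fixed Dimension

With polynomially large weights, the rows may be too far apart to share blocks of small diameter. However, Lemmas 3.1 and 3.2 only need a block to be narrow in the direction of the current query. In fixed dimension, we can arrange that most blocks are narrow or negligible for every query.

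**Theorem 4.1 (Sublinear Time Without Norm Bounds).** Fix $d\ge1$, and let $\lambda_t=1$ for all $t$. For every $Z_0$ with entries of size at most $\mathrm{poly}(n)$, a deterministic algorithm solves $\mathsf{AST}(n,d,T,\epsilon)$ in $\widetilde O(n+Tn^{1-1/(d+2)})$ time.

*Proof Sketch.* The blocks come from a simplicial partition of the rows. At each step, $O(\log n)$ parallel hyperplanes cut the relevant logits into unit intervals. We update the crossed blocks explicitly and use adapters for the other relevant blocks. Appendix C gives the full proof. ∎

## 5 Norm- and Optimizer-Based Phase Transitions in Efficiency

We now show that Theorem 3.2 depends on both the norm bound and the optimizer.

**Hypothesis 1 (SETH; Impagliazzo and Paturi, 2001).** There is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas on $m$ variables has a randomized $O(2^{(1-\delta)m})$-time algorithm.

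Adam (Kingma and Ba, 2015) moves each parameter by $-\eta M_1/(\sqrt{M_2}+\xi)$. Here $M_1$ and $M_2$ are the bias-corrected exponential moving averages of its gradient and squared gradient, with rates $\beta_1$ and $\beta_2$. Problem 1 for Adam uses this update in place of (1.2).

**Theorem 5.1 (Inefficiency Thresholds).** Assume SETH. Fix $c,\delta>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1)$. There is a constant $C$ such that no $O(n^{2-\delta})$-time algorithm solves Problem 1 with $(p,q)=(\infty,1)$, $d\le C\log n$, $T\le Cn\log^2n$ and $\epsilon=n^{-C}$, in either setting below.

1. The optimizer is SGD, and all parameters stay at most $c\log n$ in absolute value.
2. The optimizer is Adam with given $\eta,\xi\ge n^{-C}$, and all parameters stay at most $c$ in absolute value.

This holds even for randomized algorithms that see all examples in advance.

*Proof Sketch.* We reduce from Orthogonal Vectors. In part 1, the losses reveal exponential moments of the inner products, and these determine the number of orthogonal pairs. In part 2, the logits are too small for this. Adam's normalization applies a nonlinear function to each probability, however, and its Taylor coefficients reveal the same moments. Appendix D gives the full proof. ∎

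**Remark 5.1.** Part 1 is a lower bound for inference, in the line of Alman and Song (2023) and Gupta et al. (2025). With Theorem 3.2, it shows that sequential SGD has the same norm threshold as inference. Part 2 concerns training itself: at constant norm, SGD is fast and Adam is not.

## 6 Discussion and Concluding Remarks

We have shown that softmax SGD can be run as a sequence of low-rank adapter updates with occasional merges. In logarithmic dimension, this gives subpolynomial amortized time per step, up to the norm at which inference becomes hard.

**Remark 6.1 (Further Instances of Problem 2).** Theorem 3.1 applies to the following updates whenever its bounds hold.

- *Momentum.* Store rows $(z_i,m_i)$ with norm $\|z\|+\|m\|/(1-\beta)$, for a constant momentum $\beta\in[0,1)$. Take $S(z,m)=(\lambda z-\beta m,\beta m)$ and $G\equiv(-\eta h,\eta h)$, then correct row $y$. We have $\|S\|\le1$ because $\beta(2-\beta)\le1$.
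- *Trainable keys and values.* Store rows $(k_i,v_i)$. A query $x$ gives the output $o=\sum_if_iv_i$, which receives an upstream gradient $r$. SGD is the write with $G(k,v)=-\eta(\langle r,v-o\rangle x,\;r)$. The query gradient $\sum_if_i\langle r,v_i-o\rangle k_i$ comes from one $\mathsf{Read}$.
- *Soft memory writes.* With dot-product addressing, the erase-and-add write of Graves et al. (2014) has $G(z)=a-e\odot z$, where $e$ is the erase vector.

**Limitations.** Our algorithms are inverse-polynomially accurate, whereas Lemma 1.1 is exact. Their bounds are amortized and asymptotic, and we make no claim of practical speed. For the updates in Remark 6.1, we guarantee the accuracy of each operation only, since these dynamics may amplify errors. Likewise, when lower layers are trained jointly, Theorem 3.2 compares trajectories on the features actually supplied. We do not claim that the exponent in Theorem 4.1 is optimal.

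# Appendix

## A Related Works

**Large Output Layers.** The closest work on our problem is Vincent et al. (2015). They also represent the weights implicitly and maintain moments of the rows. Their update is affine in each non-target row, so two moments suffice. The softmax update is nonlinear, which is why we need truncation and expiry. Other approaches use a tree (Morin and Bengio, 2005), sample classes (Blanc and Rendle, 2018; Rawat et al., 2019), or reformulate the objective (Fagan and Iyengar, 2018). These do not follow (1.2).

**Fine-Grained Complexity of Attention.** Low-rank polynomial approximation gives fast attention (Alman and Song, 2023) and fast attention gradients (Alman and Song, 2024; Hu et al., 2025). The product in (3.3) is the entrywise product of low-rank factors used in the latter two works, here repeated across training steps. Gupta et al. (2025) combine polynomials with partition trees for static attention in fixed dimension, and Section 4 borrows this combination. Huang and Chen (2026) improve the static bounds. Alman et al. (2020) relate the hardness of a kernel to its polynomial approximability, and our Adam reduction applies that principle to an optimizer's update rule.

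**Dynamic and Sublinear Training.** Van den Brand et al. (2024) maintain attention under changes to single entries. Song et al. (2021) and Alman et al. (2022) speed up training steps by exploiting sparse activations. In our setting, every row changes at every step. Liang et al. (2024) replace a long prefix by trainable feature moments, which changes the parametrization being optimized.

**Borrowed Tools.** Adapters are due to Hu et al. (2022), and Lialin et al. (2024) merge them periodically as a training method. Clustered moment expansions go back to Greengard and Strain (1991). Composing maps as truncated series is familiar from Taylor models (Berz and Makino, 1998) and from Kennedy (2007). We use the logarithmic method of Bentley and Saxe (1980). Lemma 3.4 is the standard nonexpansiveness of convex gradient steps, as in Hardt et al. (2016).

## B Proofs of Sections 2 and 3

### B.1 Proof of Lemma 2.1

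We have $(PQ)_j=\sum_{l\le j}P_lQ_{j-l}$. Taking suprema and summing with weights $\kappa^j$ gives $N(PQ)\le N(P)N(Q)$. Applying this to the exponential series gives $N(e^P)\le e^{N(P)}$. Truncation only drops nonnegative terms from $N$.

For $u\in U$, we have $\sum_j\|Q_j(u)\|\le N(Q)$ and $\sum_{j>g}\|Q_j(u)\|\le\kappa^{-g}N(Q)$. This proves part 2. It also gives absolute convergence on $U$, so evaluation respects products and exponentials.

A truncated product of scalar polynomials involves at most $k^2$ pairs of monomials. Also,
$$[e^PQ]_g=e^{P(0)}\Big[\sum_{j\le g}\frac{(P-P(0))^j}{j!}\,Q\Big]_g .$$
This takes $O(g+D)$ truncated products, and $g,D\le k$. ∎

### B.2 Proofs of Lemmas 3.1 and 3.2

*Lemma 3.1.* Let
$$P=\langle h,F-F(0)\rangle=\langle h,\Lambda u\rangle+\langle h,A-A(0)\rangle.$$
Narrowness and (3.1) give $N(P)\le\kappa\rho+1=R$. Since $E=E(0)e^P$, we get $N(E)\le e^RE(0)$. Since $|P(u_i)|\le R$, we get $E(0)\le e^Re^{\langle h,z_i\rangle}$. This proves (3.2).

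By Lemma 2.1 and (3.2),
$$\big|[EQ]_g(u_i)-e^{\langle h,z_i\rangle}Q(u_i)\big|\le\kappa^{-g}N(E)N(Q)\le\theta N(Q)e^{\langle h,z_i\rangle}.$$
Summing over $i\in I$ gives the claim. ∎

*Lemma 3.2.* Let $V=E\cdot(G\circ F)/\tilde\alpha$. By (3.2), $N(V)\le\sigma$. Update (3.3) replaces $\Lambda$ by $S\Lambda$ and $A$ by $SA+[V]_g$. Since $\|S\|\le1$, invariant (3.1) holds with counter $\chi+\sigma$. Lemma 2.1 bounds the time.

The explicit update equals $Sz_i+V(u_i)$. When (3.3) is used, its result differs from this by at most $\kappa^{-g}\sigma\le\kappa^{-g}$. Moreover,
$$\|V(u_i)-f_iG(z_i)\|=|\alpha/\tilde\alpha-1|\,f_i\,\|G(z_i)\|\le2\zeta\Gamma .$$
This proves part 2. Part 3 follows from (3.2) and $\tilde\alpha\ge\alpha/2$. ∎

### B.3 Proof of Lemma 3.3

Let row $i$ belong to an expiring block. It has been in this block since the block was frozen. The values of $\sigma$ since then, including the expiring write, sum to more than one. By Lemma 3.2(3), the probabilities $f_i$ in these writes sum to more than $1/(2\Gamma e^{2R})$.

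Different expiries of row $i$ use disjoint sets of writes. The sum of $f_i$ over all rows and all writes is $T$. Hence rows expire at most $2\Gamma e^{2R}T$ times in total. ∎

### B.4 Proof of Theorem 3.1

**Structure.** Let $U$ be the ball of radius $\rho$, so every query is narrow for every block. We keep levels $0,1,2,\dots$, each vacant or occupied by one group of blocks. A level remains occupied even if all its rows are removed.

To *insert* a row, find the lowest vacant level $j$. Evaluate the rows remaining in the levels below $j$, vacate those levels, and add the new row. Scan the collected rows in order. Assign each to the first existing center within distance $\rho$, or make it a new center if there is none. Freeze each cluster around its center, and place the resulting blocks at level $j$. The centers lie in $\Omega$ and have pairwise distances above $\rho$, so a group has at most $M$ blocks. Each row keeps a pointer to its block.

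Initialization consists of $n$ insertions. The operations are as follows.

- $\mathsf{Get}$ evaluates $F(u_i)$.
- $\mathsf{Set}$ removes row $i$ from its block and inserts the new value.
- $\mathsf{Read}$ applies Lemma 3.1 to every block, taking for $Q$ the constant $1$, each coordinate of $F$, and each product of two coordinates. It sums over blocks and normalizes by the total $\tilde\alpha$ obtained for $Q=1$. It also reports $\log\tilde\alpha$.
- $\mathsf{Write}$ computes $\tilde\alpha$ in the same way and applies Lemma 3.2 to every block. Afterwards it inserts the rows of all expired blocks.

**Accuracy.** Centers have norm at most $B$, so $N(F)\le B+R$ and $N(G\circ F)\le\Gamma$. The choice of $g$ gives $\theta\le\epsilon/(8\Gamma^2)$.

Lemma 3.1 gives $|\tilde\alpha-\alpha|\le\theta\alpha$, so $\log\tilde\alpha$ has error at most $2\theta$. Each unnormalized moment has size at most $\Gamma^2\alpha$ and error at most $\theta\Gamma^2\alpha$. After normalization, its error is at most $4\theta\Gamma^2\le\epsilon$. By Lemma 3.2 with $\zeta=\theta$, a write has row error at most $\theta+2\theta\Gamma\le\epsilon$. Freezing does not change any represented row.

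**Time.** By Lemma 3.3, the number of insertions is at most $n'=n+T+2\Gamma e^{2R}T$. The occupied levels behave as a binary counter. Thus level $j$ is built at most $n'/2^j$ times, each time from at most $2^j$ rows.

Building costs $M\,\mathrm{poly}(k)$ per row, so all insertions cost $O(n'\log n')M\,\mathrm{poly}(k)$. This also covers the explicit updates of expired rows. Apart from that, an operation spends $\mathrm{poly}(k)$ time on each of $O(M\log n')$ blocks. This proves (3.4).

For the last claim, take $\kappa=\sqrt{(\log n)/\rho}$, which tends to infinity. Then $R=o(\log n)$, and $g=O(1+\log n/\log\kappa)=o(\log n)$. As $D=O(\log n)$,
$$k\le\big(e(D+g)/g\big)^g=n^{o(1)}.\qquad∎$$

### B.5 Proofs of Lemma 3.4 and Theorem 3.2

*Lemma 3.4.* The Hessian of $\mathcal L$ in $Z$ is $(\mathrm{diag}(f)-ff^\top)\otimes hh^\top$. For a Euclidean unit vector $v$, the number $v^\top(\mathrm{diag}(f)-ff^\top)v$ is the variance of its entries under $f$. It lies between $0$ and $(\max_iv_i-\min_iv_i)^2/4\le1/2$. Since $\|h\|_2^2\le2$, the Hessian has spectrum in $[0,1]$.

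The Jacobian of (1.2) is therefore symmetric with spectrum in $[\lambda-1,\lambda]$. So each step is 1-Lipschitz in the Frobenius norm, and induction gives $\|\widetilde Z_t-Z_t\|_F\le t\sqrt{nD}\,\epsilon'$. Since $\|z\|\le\sqrt D\|z\|_2$, corresponding rows are within $\Delta$.

Logits then differ by at most $\Delta$, losses by at most $2\Delta$, and probability vectors by $O(\Delta)$ in $\ell_1$. The bound for $\sum_if_iw_i-w_y$ follows. ∎

*Theorem 3.2.* Use the table of Theorem 3.1 with $\gamma=2$ and accuracy $\epsilon'/3$. At each step, answer with $\mathsf{Read}(h)$ and $\mathsf{Get}(y)$. Then call $\mathsf{Write}(h,\lambda I,-\eta h)$, and add $\eta h$ to row $y$ using $\mathsf{Get}$ and $\mathsf{Set}$. Each step has row error at most $\epsilon'$. By Lemma 3.4, a small enough $\epsilon'=1/\mathrm{poly}(n)$ gives $\Delta\le1$ and output errors at most $\epsilon$. The final table takes $n$ calls to $\mathsf{Get}$.

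It remains to check the hypotheses of Theorem 3.1. The accuracy of an operation uses only the bound on centers chosen earlier. So, by induction, every represented row is within distance $3$ of a row of the exact trajectory. This includes row $y$ just before its correction. We may therefore take
$$\Omega=\{(w,b):\|w\|_p\le B+3,\ |b|\le n^{o(1)}\}.$$

Put $\nu=d\log(1+(B+3)/\log n)/\log n$. By (3.5) and $d=O(\log n)$, we have $\nu\to0$ and $B=n^{o(1)}$. Let $\rho_0=\sqrt\nu\log n$. By the volume bound and Bernoulli's inequality, the weight ball is covered by at most
$$\Big(1+\frac{2(B+3)}{\rho_0}\Big)^d\le\Big(1+\frac{B+3}{\log n}\Big)^{2d/\sqrt\nu}=n^{2\sqrt\nu}$$
balls of radius $\rho_0$. The biases are covered by $n^{o(1)}$ unit intervals. Thus $n^{o(1)}$ sets of diameter at most $\rho=2\rho_0+1=o(\log n)$ cover $\Omega$, which gives $M=n^{o(1)}$. ∎

## C Proof of Theorem 4.1

A hyperplane *crosses* a simplex if it meets the simplex without containing it.

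**Lemma C.1 (Partition Theorem; Matoušek, 1992).** Fix $D\ge2$ and $\delta>0$, and let $n^\delta\le\tau<n$ be an integer. Any $n$ points in $\mathbb R^D$ can be partitioned into classes of size between $\tau$ and $2\tau$, each contained in a relatively open simplex, such that every hyperplane crosses $O((n/\tau)^{1-1/D})$ of the simplices. The partition can be found deterministically in $O(n\log n)$ time.

Let $D=d+1$ and $\tau=\lceil n^{1/(D+1)}\rceil$. We use blocks with $\kappa=2$, $\rho=3$ and $\Gamma=2$, so $R=7$. Here $\Lambda$ is always the identity, and $U$ is the block's set of offsets at freezing time. Let $g$ and an integer $J$ be large multiples of $\log n$. Then $k=\widetilde O(1)$. A step moves a row by $O(1)$, so all rows and all $N(F)$ stay at most $\mathrm{poly}(n)$.

**Epochs.** Every $\tau$ steps, evaluate all rows and choose distinct *anchors* $a_i$ with $\|a_i-z_i\|\le1/2$. Partition the anchors by Lemma C.1, and freeze the rows of each class. We also keep a list $X$ of explicitly stored rows, which starts each epoch empty.

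To *refresh* a block, move its rows that are farther than $1$ from their anchors to $X$, and freeze the rest anew. Thus each row in a block was frozen within distance $1$ of its anchor. By (3.1), it is currently within distance $2$.

**One Step.** Move row $y$ to $X$. Choose one row from every nonempty block, and let $v$ be the largest value of $\langle h,a_i\rangle$ among the chosen rows. Then $\alpha\ge e^{v-2}$. Consider the hyperplanes $\langle h,z\rangle=v-j$ for $j=0,\dots,J$.

No simplex of a nonempty block lies strictly above the first hyperplane, because it contains a chosen anchor. By convexity, each nonempty block has one of three types.

1. *Crossed.* Some hyperplane crosses its simplex. Read and update its rows explicitly, then refresh it.
2. *Narrow.* Its simplex lies in one hyperplane or between two consecutive ones. Its anchors then have logits within $1$ of each other. Each row and the center were frozen within $1$ of their anchors, so $|\langle h,u\rangle|\le3$ on $U$. Use Lemmas 3.1 and 3.2, and refresh the block if it expires.
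3. *Low.* Its simplex lies below the last hyperplane. Its rows have $f_i\le e^{4-J}$. Omit it from the read and leave it unchanged.

Rows in $X$ are read and updated explicitly. All reads precede all updates, and all updates use the same estimate $\tilde\alpha$.

**Accuracy.** The relative error of $\tilde\alpha$ is at most $\zeta=\theta+ne^{4-J}$. Each row update has error $O(\zeta)$, and each answer has error $\zeta\,\mathrm{poly}(n)$. The constants in $g$ and $J$ can make $\zeta$ smaller than any prescribed inverse polynomial. Lemma 3.4 then gives accuracy $\epsilon$.

**Time.** Since $\sum_if_i=1$, the distances moved by all rows in one step sum to $O(1)$. A row enters $X$ only as a label or after moving at least $1/2$ within the epoch. Hence $|X|=O(\tau)$.

Each step inspects $O(n/\tau)$ blocks. The crossed blocks hold $O(J\tau(n/\tau)^{1-1/D})$ rows. By Lemma 3.3, expiries involve $O(1)$ rows per step on average. Starting an epoch costs $\widetilde O(n)$. The amortized cost per step is therefore
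$$\widetilde O\big(\tau+n/\tau+\tau(n/\tau)^{1-1/D}\big)=\widetilde O\big(n^{D/(D+1)}\big)=\widetilde O\big(n^{1-1/(d+2)}\big).\qquad∎$$

## D Proof of Theorem 5.1

**Lemma D.1 (Orthogonal Vectors; Williams, 2005).** Under SETH, for every $\delta>0$ there is $C_0\ge1$ with the following property. No randomized $O(n^{2-\delta})$-time algorithm decides whether two lists of $n$ vectors in $\{0,1\}^m$, with $m=\lceil C_0\log n\rceil$, contain an orthogonal pair with one vector from each list.

We also need two interpolation bounds.

**Lemma D.2 (Coefficient Extraction).**

1. Let $0<\vartheta\le1/2$, $\omega=e^{\vartheta/m}$ and $S_j=\sum_{s=0}^mN_s\omega^{js}$. Given $S_0,\dots,S_m$ within $\zeta$, we can compute $N_0$ within $(3e/\vartheta)^m\zeta$.
2. Let $\psi(t)=\sum_j\psi_jt^j$ with all $|\psi_j|\le1$. Given $\psi(l/(32K))$ within $32^{-K}$ for $l=0,\dots,K$, we can compute each $\psi_j$ with $j\le K$ within $2\cdot32^j2^{-K}$.

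*Proof.* For part 1, let $P(t)=\prod_{s=1}^m(t-\omega^s)/(1-\omega^s)=\sum_jP_jt^j$. Then $\sum_jP_jS_j=N_0$, and
$$\sum_j|P_j|\le\prod_{s=1}^m\frac{1+\omega^s}{\omega^s-1}\le\prod_{s=1}^m\frac{3m}{\vartheta s}\le(3e/\vartheta)^m .$$

For part 2, the tail of $\psi$ beyond degree $K$ is at most $32^{-K}$ on $[0,1/32]$. So we know the polynomial $\sum_{j\le K}\psi_j(s/32)^j$ at $s=l/K$ within $2\cdot32^{-K}$. The $l$-th Lagrange polynomial for these nodes has coefficient $\ell_1$ norm at most $2^KK^K/(l!(K-l)!)$. These bounds sum to $4^KK^K/K!\le16^K$. Interpolation thus gives $32^{-j}\psi_j$ within $2\cdot2^{-K}$. ∎

We may assume $\delta<1$ and that both lists have $n-1$ vectors. Let the first list be $a_1,\dots,a_{n-1}$. For a vector $v$ of the second list, put $s_i=\langle a_i,v\rangle$, and let $N_s$ count the indices $i$ with $s_i=s$.

By Lemma D.2(1), it suffices to find $S_0,\dots,S_m$ within $\frac13(\vartheta/3e)^m$ for every $v$. Rounding then gives the integer $N_0$. In both constructions, $w_n$ and all biases start at zero, and every label is $y=n$. All postprocessing uses $\mathrm{polylog}(n)$-bit numbers and takes $\widetilde O(n)$ time.

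**Part 1: SGD.** Choose a rational constant $\vartheta\le1/2$ with $\vartheta m\le c\log n$. Set $w_i=\vartheta m\,a_i$, $\eta_t=0$ and $\lambda_t=1$. For each $v$, supply the features $x=jv/m^2$ for $j=0,\dots,m$. They satisfy $\|x\|_1\le1$.

The loss on the $j$-th feature is $\log(1+S_j)$, and $S_j\le ne^m=\mathrm{poly}(n)$. So accuracy $n^{-C}$ suffices for large $C$.

**Part 2: Adam.** Fix a positive rational $\vartheta\le\min(c,1)/2$. Let $d=m+1$ and $w_i=(\vartheta a_i,0)$. We call the last weight coordinate $r_i$ the *register* of class $i$. The parameters $K=O(m)$ and $\xi=2^{-O(m)}$ are chosen at the end. Let $J=O(m)$ satisfy $\beta_1^J,\beta_2^J\le\xi^2$.

For each $v$ and each $t=l/(32K)$, $l=0,\dots,K$, supply the following episode:

1. $J$ steps with $x=0$;
2. step A, with $x=(v/(2m),\,t/2)$;
3. step B, with $x=(0,\dots,0,1)$;
4. step C, with $x=0$.

In total $T=O(n\log^2n)$. Set $\eta=\xi^3/T^2$, and request accuracy at most $\eta\xi$.

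*The parameters barely move.* Gradient entries have size at most one, so $|M_1|\le1$. Each parameter thus moves by at most $\Delta=T\eta/\xi\le\xi^2$ over the entire run. This gives the required bound $c$. Note also that $\Delta^2=\eta\xi$.

*The update at step B.* Put $E_i=e^{\vartheta s_i/(2m)}$ for $i<n$, $E_n=1$, and $\alpha_0=\sum_{i\le n}E_i\in[n,2n]$. The loss at step A gives $\alpha_0$ with relative error $O(\xi)$. Up to $O(\xi)$, the gradients of $r_i$ at steps A and B are
$$G_i^A=\frac t2\Big(\frac{E_i}{\alpha_0}-\mathbb 1[i=n]\Big),\qquad G_i^B=\frac1n-\mathbb 1[i=n].$$
The $J$ preceding gradients of $r_i$ vanish. Hence the older history and the bias corrections change $M_1$ and $\sqrt{M_2}$ by $O(\xi)$. Since $|G_i^B|\ge1/n$, step B changes $r_i$ by $-\eta(V_i+O(n^2\xi))$, where
$$V_i=c_\beta\,\frac{\beta_1G_i^A+G_i^B}{\sqrt{\beta_2(G_i^A)^2+(G_i^B)^2}},\qquad c_\beta=\frac{1-\beta_1}{\sqrt{1-\beta_2}} .$$
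For $i<n$, this equals $c_\beta\Psi(tc_i)$, with
$$c_i=\frac{nE_i}{2\alpha_0}\le1,\qquad\Psi(t)=\frac{1+\beta_1t}{\sqrt{1+\beta_2t^2}} .$$
We can compute $V_n$ within $O(\xi)$ from our estimate of $\alpha_0$.

*Observing the update.* At steps B and C, every probability is $(1+O(\Delta))/n$. The last coordinate of $\nabla_x\mathcal L$ is therefore $\frac1n\sum_ir_i-r_n+O(\Delta^2)$. Subtract the answer at step C from the answer at step B, and divide by $\eta$. This gives $\frac1n\sum_{i\le n}V_i-V_n$ within $O(n^2\xi)$. Hence we learn
$$\psi(t)=\frac1n\sum_{i<n}\Psi(tc_i)\qquad\text{within }O(n^2\xi).$$

*Recovering the moments.* The Taylor coefficients of $\Psi$ are $\Psi_{2j}=\binom{2j}{j}(-\beta_2/4)^j$ and $\Psi_{2j+1}=\beta_1\Psi_{2j}$. Thus all $|\psi_j|\le1$. Since $E_i^{2j}=\omega^{js_i}$,
$$S_j=\frac{n}{\Psi_{2j}}\Big(\frac{2\alpha_0}n\Big)^{2j}\psi_{2j}.$$
The factor multiplying $\psi_{2j}$ has size at most $n(64/\beta_2)^j$.

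Suppose $K\ge2m$ and the error $O(n^2\xi)$ is at most $32^{-K}$. Then Lemma D.2(2) gives every $S_j$ with $j\le m$ within
$$O\big(n(64/\beta_2)^m32^{2m}2^{-K}+m\xi\,ne^m\big).$$
The second term accounts for the error in $\alpha_0$.

Recall that $n\le e^m$. Choose $K$ as a large multiple of $m$, and then $\log(1/\xi)$ as a larger multiple. Both suppositions hold, and the error falls below $\frac13(\vartheta/3e)^m$. The numbers $\xi$, $\eta$ and $\eta\xi$ are all at least $n^{-C}$ for a constant $C$. An $O(n^{2-\delta})$-time algorithm would therefore contradict Lemma D.1. ∎

## E Finite Precision

We check that the $(n+T)n^{o(1)}$ bounds in Theorems 3.1 and 3.2 hold for bit operations. In that regime, $D$, $g$ and $\kappa\rho$ are $O(\log n)$. Let $b$ be a large multiple of $\log^2n$.

Round rows to multiples of $2^{-b}$ before clustering and freezing them. Round the coefficients of $F$ and the counters in the same way after each write. Keep the moments $\mu$ exactly, using $O(gb)$ bits per entry, so that removals cause no cancellation error.

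The coefficients of $F$ remain short. Indeed, $U$ contains an $\ell_1$ ball of constant radius. By polarization, each coefficient of degree $j\ge1$ is at most $(O(j))^jN(F)$ in size. After factoring out $E(0)$, all truncated series can be computed exactly with rationals of $\mathrm{polylog}(n)$ bits. Scalar exponentials and the sums that combine them use floating point with $b$-bit mantissas.

One rounding of $F$ changes it by $O(2^{-b}Dk(\kappa\rho)^g)=n^{-\omega(1)}$ in the seminorm $N$. There are only polynomially many roundings of any kind, so their combined effect on rows, answers and counters in an operation is $n^{-\omega(1)}$. Absorbing the coefficient errors into $A$ gives $N(A)\le\chi+o(1)$ throughout the run. Appendix B then applies with $R=\kappa\rho+2$ and adjusted constants. Each arithmetic operation costs $\mathrm{polylog}(n)$ bit operations, which preserves the bound. ∎
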